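\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Fairness Under Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers that are individually fair in isolation can become unfair when they compete. Dwork and Ilvento restore fairness by running one of the $k$ classifiers at random. This may lose a factor $k$ in allocation, and they asked for better mechanisms. Much better mechanisms are known when tasks share a metric and compete for advertising slots.

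We determine the price of fair composition under \emph{arbitrary} downward-closed feasibility constraints, up to logarithmic factors. For $k$ classifiers that use $c$ different similarity metrics, the price is $c+(ck)^{1/4}$. For a single metric it is therefore $k^{1/4}$, well below the $\sqrt k$ suggested by differential privacy. The same exponent holds for fair bids, where a truthful auction attains it. If every function of the auction's outcomes must also be fair, the price is $k^{1/3}$. Our mechanisms never see the metrics and their guarantees hold for each individual. Our lower bounds hold even when the metrics and the population are known. For polynomially many packing constraints, we show that the price is subpolynomial but not polylogarithmic.
\end{abstract}

\section{Introduction}

A person who loads a web page is evaluated by many algorithms at once. Each advertiser decides how much it wants to reach her, and the platform decides which of these wishes to grant. Suppose that each of the $k$ advertisers is \emph{individually fair} \cite{DHPRZ}, meaning that it treats similar people similarly. Dwork and Ilvento \cite{DI} showed that the resulting system need not be fair. Their remedy, \textsf{RandomizeThenClassify}, picks one task at random and ignores the others. It is fair, but it may deliver only a $1/k$ fraction of the possible allocation. The first question they leave for future work is whether other mechanisms have better guarantees.

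Later work answered this question for auctions in which advertisers compete for one slot or for a list of slots \cite{CIJ,CJ,CRS}. Tasks can conflict in many other ways. Ads differ in size, rivals refuse to appear together, and offers of credit draw on the same limit. In differential privacy, one composition theorem covers every way of combining $k$ components, and its optimal rate is known. We prove a theorem of this kind for individual fairness. The family of sets of tasks that may be served together is arbitrary, provided that it is closed under taking subsets. The \emph{price} of fairness is the worst-case ratio between the best allocation and the best fair allocation. Below, $\tilde\Theta$ hides powers of $\log k$.

\paragraph{Task-Competitive Compositions} (Section~\ref{sec:multi}).
Our main result is that the price of multiple task fairness, for $k$ fair classifiers using $c$ metrics, is
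\[
\tilde\Theta\bigl(c+(ck)^{1/4}\bigr)
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). Thus \textsf{RandomizeThenClassify} is optimal when every task has its own metric, and is far from optimal when metrics are shared. For tasks that submit fair bids under a common metric, the price is again $\tilde\Theta(k^{1/4})$, and a truthful mechanism, \textsf{SplitThenSmooth}, attains it. If the system may stretch distances by a factor $L\ge1$, the price is $\tilde\Theta(1+k^{1/4}/\sqrt L)$.

\paragraph{Functional Compositions} (Section~\ref{sec:func}).
What matters to a person may be an OR of ANDs of her outcomes, and the designer may not know which one. We show that making \emph{all} functions of an auction's outcomes fair at once has price $\tilde\Theta(k^{1/3})$ (Theorems~\ref{thm:jointlower} and~\ref{thm:jointupper}). The mechanism, \textsf{SampleThenSelect}, makes its decision from noisy copies of about $k^{2/3}$ of the bids.

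\paragraph{Structured Constraints} (Section~\ref{sec:struct}).
For multiple task fairness with fair bids, a polynomial price requires a complicated constraint. Under $m$ packing inequalities the price is at most $\exp(O(\log^{2/3}(km)))$. It can nevertheless be $\exp(\Omega(\log^{1/5}k))$ with $m\le k^2$. Under a matroid constraint it is constant.

\paragraph{Implications of Our Results.}
Fair composition can be delegated to a platform that knows nothing about the metrics. In the worst case, full knowledge of the metrics and the population would gain it only logarithmic factors. Two separate things make composition expensive: disagreement about who is similar, and complexity of the conflicts between tasks. Even complete agreement on the metric does not remove the second cost.

\subsection{Related Work}

Individual fairness is due to Dwork \textit{et al.} \cite{DHPRZ}, and multiple task fairness to Dwork and Ilvento \cite{DI}. Chawla, Ilvento and Jagadeesan \cite{CIJ} introduced the model of fair bids, total variation fairness for auctions, and the comparison with the unfair optimum. The term $c$ in our lower bound comes from their ``jack of all trades'' example.

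The closest work is that of Chawla and Jagadeesan \cite{CJ}, who obtain a constant fraction of the optimal welfare for one slot, and of Chawla, Rezvan and Sauerberg \cite{CRS}, who extend this to position auctions. For one slot and total variation distance, Epasto \textit{et al.} \cite{EMMZ} show that the best Lipschitz constant of an approximate maximum is logarithmic. Cohort selection and pipelines are studied in \cite{BLNSU,DIJ}.

For general constraints, the best earlier bound we know is the folklore $O(\sqrt k)$. It comes from adding noise to every bid, in the manner of advanced composition for privacy \cite{DRV}. We know of no earlier polynomial lower bound for a common metric. Lower bounds are known for different notions of regularity, including supermodular approximation of norms \cite{KMS} and sensitivity to a single edit of the input \cite{FHY}. In our setting all inputs move at once, and each output must be stable. We credit borrowed tools where they are used.

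\section{Preliminary Definitions and Assumptions}

\subsection{General Terminology}

There are $k\ge2$ tasks and a universe $U$ of individuals. For $x\ge0$ we write $|x|=\sum_ix_i$. We write $x|_I$ for $x$ with the coordinates outside $I$ set to zero. Inequalities and minima of vectors are coordinatewise. Metrics may vanish on distinct individuals. All implied constants are absolute.

\begin{definition}[Feasible Region]
A \emph{feasible region} is a compact convex set $K\subseteq[0,1]^k$ that contains every unit vector $e_i$ and is downward closed: $0\le y\le x\in K$ implies $y\in K$. It is a \emph{set system} if it is the convex hull of the indicator vectors of a downward-closed family of \emph{feasible sets}.
\end{definition}

A point of a set system lists the marginals of a random feasible set. The single slot problem of \cite{DI} is the case $K=\{x\ge0:|x|\le1\}$.

\subsection{Individual Fairness}

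\paragraph{Classifiers.}
Task $i$ has a metric $\D_i$ and a classifier that accepts $u$ with probability $p_i(u)$. The classifier is \emph{fair in isolation} if $|p_i(u)-p_i(u')|\le\D_i(u,u')$ for all $u,u'$. The tasks are divided into $c$ nonempty categories, and tasks in one category share a metric. A \emph{system} is a map $x:U\to K$ with $x(u)\le p(u)$, so that no task is served more often than it asks to be.

\begin{definition}[Multiple Task Fairness \cite{DI}]
A system satisfies multiple task fairness if $|x_i(u)-x_i(u')|\le\D_i(u,u')$ for all $i,u,u'$.
\end{definition}

Let $\OPT(p)=\max\{|y|:y\in K,\ y\le p\}$. A system has \emph{loss} at most $\rho$ if $|x(u)|\ge\OPT(p(u))/\rho$ for every $u$. Our systems see only the vector $p(u)$. Remark~\ref{rem:coins} treats systems that must also respect the classifiers' realized outputs.

\paragraph{Bids.}
Here task $i$ submits a bid $v_i>0$. A \emph{rule} is a map $x:(0,\infty)^k\to K$. It has loss at most $\rho$ if $v\cdot x(v)\ge\OPT(v)/\rho$ for all $v$, where $\OPT(v)=\max_{y\in K}v\cdot y$. It is \emph{monotone} if each $x_i$ is nondecreasing in $v_i$. Monotone rules can be made truthful by payments \cite{My}. Let
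\[
d(v,v')=\max_i|\ln v_i-\ln v_i'|.
\]

\begin{definition}[Stability]
A rule is \emph{$L$-stable} if $\|x(v)-x(v')\|_\infty\le L\,d(v,v')$ for all $v,v'$.
\end{definition}

Bids $v(u)$ are fair for a common metric $\D$ if $d(v(u),v(u'))\le\D(u,u')$. A rule is $1$-stable exactly when it turns fair bids into multiple task fair outcomes, for every universe and metric. Up to constant factors, this is the value stability of \cite{CJ}.

\subsection{Two Allocations}

Our general mechanisms combine two allocations. The first ignores the bids. It is the proportionally fair point \cite{Ke}.

\begin{lemma}\label{lem:fixed}
Every feasible region contains a point $x^0$ such that, for every $y\in K$ and $A\ge1$, at most $k/A$ coordinates satisfy $y_i>Ax_i^0$.
\end{lemma}
\begin{proof}
Let $x^0$ maximize $\sum_i\ln x_i$ over $K$. Optimality gives $\sum_i(y_i-x^0_i)/x_i^0\le0$, so $\sum_iy_i/x_i^0\le k$.
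\end{proof}

The second allocation maximizes a slightly concave version of welfare. Assume $k\ge15$ and let $\varepsilon=1/\ln k$. For a feasible region on at most $k$ tasks, define
\[
F(v)=\max_{x\in K}\sum_iv_ix_i^{1-\varepsilon},\qquad
\mu_i(v)=\frac{v_i\,\hat x_i(v)^{1-\varepsilon}}{F(v)},
\]
where $\hat x(v)$ is the maximizer. It is unique by strict concavity, and positive because the slope at zero is infinite. The vector $\mu(v)$ is a probability distribution on tasks.

The objective is an $\alpha$-fair utility \cite{MW}. Part (c) below is a quantitative relative of the uniform continuity of the entropy map of Odell and Schlumprecht \cite{OS}.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}
\item[(a)] $F(v)\ge\OPT(v)$ and $v\cdot\hat x(v)\ge F(v)/15$.
\item[(b)] Both $\hat x_i(v)$ and $v_i/F(v)$ are nondecreasing in $v_i$.
\item[(c)] $\|\sqrt{\mu(v)}-\sqrt{\mu(v')}\|_2\le\frac12\,d(v,v')\ln k$.
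\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $x^{1-\varepsilon}\ge x$ on $[0,1]$, we have $F\ge\OPT\ge\max_iv_i$. Considering $x\ge k^{-2}$ and $x<k^{-2}$ separately gives $x^{1-\varepsilon}\le e^2(x+k^{-2})$. Hence
\[
F\le e^2\,v\cdot\hat x+e^2F/k\le e^2\,v\cdot\hat x+F/2 .
\]

(b) Suppose $v$ and $v'$ differ only in coordinate $i$. Adding the two optimality inequalities gives $(v_i'-v_i)(\hat x_i(v')^{1-\varepsilon}-\hat x_i(v)^{1-\varepsilon})\ge0$. Multiplying $v_i$ by $\lambda\ge1$ multiplies $F$ by at most $\lambda$.

(c) Write $\mu=\mu(v)$, $\mu'=\mu(v')$ and $\lambda_i=\ln(\hat x_i(v')/\hat x_i(v))$. First-order optimality of $\hat x(v)$ in the direction of $\hat x(v')$ says that $\sum_i\mu_ie^{\lambda_i}\le1$. By Jensen's inequality,
\[
\sum_i\mu_i'\lambda_i-\KL(\mu'\|\mu)=\sum_i\mu'_i\ln\frac{\mu_ie^{\lambda_i}}{\mu_i'}\le0 .
\]
Symmetrically, $-\sum_i\mu_i\lambda_i\le\KL(\mu\|\mu')$. Adding the two gives $\sum_i(\mu_i'-\mu_i)\lambda_i\le J$, where
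\[
J=\KL(\mu'\|\mu)+\KL(\mu\|\mu')=\sum_i(\mu_i'-\mu_i)\ln\frac{\mu_i'}{\mu_i}.
\]
Now $\ln(\mu_i'/\mu_i)$ equals $\ln(v_i'/v_i)+(1-\varepsilon)\lambda_i$ plus a term independent of $i$. Therefore
\[
J\le d(v,v')\,\|\mu'-\mu\|_1+(1-\varepsilon)J .
\]
Pinsker's inequality gives $\|\mu'-\mu\|_1\le\sqrt J$, so $\sqrt J\le d(v,v')/\varepsilon$. The claim follows from $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$.
\end{proof}

\section{Multiple-Task Composition}\label{sec:multi}

\subsection{The Cost of Task-Competitive Composition}

We begin with the negative result.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For all $1\le c\le k$ there are a set system, a finite universe, $c$ metrics, and $k$ classifiers that are fair in isolation, such that every system satisfying multiple task fairness has loss
\[
\Omega\bigl(c+(ck)^{1/4}/\log^{3/2}k\bigr).
\]
\item[(b)] For all $k$ and $L\ge1$ there is a set system on which every $L$-stable rule has loss $\Omega\bigl(k^{1/4}/(\sqrt L\log^2k)\bigr)$.
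\end{enumerate}
\end{theorem}

The idea is as follows. About $k/A$ advertisers want to reach a given person $u$. Among them is a large feasible set $S(u)$. There is also a large ``blocked'' set $B(u)$, of which only about a $1/A$ fraction can be served together. For each advertiser in $S(u)$ we arrange a person almost identical to $u$ for whom that advertiser is blocked. Fairness then forces the system to serve $S(u)$ about as poorly as it serves a blocked set.

Lemma~\ref{lem:smooth}(c) explains why the similar person must depend on the advertiser: no single small change disturbs most of the allocation $\hat x$. To define the audiences we use a form of locality-sensitive hashing \cite{IM}.

\begin{lemma}\label{lem:hard}
Let $k$ be sufficiently large and $32\le A\le k^{1/4}$. There are a finite universe $U$, a map $p:U\to[0,1]^k$ and a set system $K$ with the following properties.
\begin{enumerate}
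\item[(i)] For each $u$ there is a feasible set of at least $k/(8A)$ tasks, all with $p_i(u)=1$.
\item[(ii)] Suppose $x:U\to K$ has $x_i(u)=0$ whenever $p_i(u)=0$, and $\|x(u)-x(u')\|_\infty\le L\|p(u)-p(u')\|_\infty$ for all $u,u'$. Then, for uniformly random $u$,
\[
\E|x(u)|\le24k/A^2+O(L\sqrt k\log^3k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.}
Let $n=\lfloor k/(2A^2\ln k)\rfloor$ and $t=\lceil100\ln^2A\rceil$. Let $\T=\R/\mathbb Z$, and write $\|\cdot\|_\T$ for the distance to zero in $\T$. The universe is the subgroup of $\T^n$ whose coordinates are multiples of $1/(2n)$. Thus $|U|^2=(2n)^{2n}\le e^{k/A^2}$. Cutting $\T$ into $[0,\frac12)$ and $[\frac12,1)$ divides $\T^t$ into $2^t$ \emph{cells}.

For each task $i$, draw the following independently:
\begin{itemize}
\item uniform vectors $a_{i1},\dots,a_{it}\in\{0,1\}^n$ and $b_i\in\{-1,1\}^n$;
\item uniform offsets $s_{i0},\dots,s_{it}\in\T$;
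\item a union of cells $R_i$, containing each cell independently with probability $1/A$.
\end{itemize}
Define
\begin{gather*}
\theta_i(u)=(\langle a_{i\ell},u\rangle+s_{i\ell})_{\ell=1}^t\in\T^t,\qquad
\sigma_i(u)=\langle b_i,u\rangle+s_{i0}\in\T,\\
p_i(u)=\max\{0,\ 1-4t\cdot\mathrm{dist}_\infty(\theta_i(u),R_i)\},
\end{gather*}
with $p_i=0$ if $R_i$ is empty. Let
\[
S(u)=\{i:\theta_i(u)\in R_i,\ \|\sigma_i(u)\|_\T\le\tfrac18\},\qquad
B(u)=\{i:p_i(u)>0,\ \|\sigma_i(u)\|_\T\ge\tfrac14\}.
\]
The feasible sets are the singletons and the subsets of the sets $S(u)$. Finally, let $u^i=u+b_i/(2n)\in U$. Note that $\sigma_i(u^i)=\sigma_i(u)+\frac12$.

We claim that, with positive probability, the following hold for all $u,u'$ and $i$:
\begin{align}
&|S(u)|\ge k/(8A)\quad\text{and}\quad|\{j:p_j(u)>0\}|\le6k/A,\label{eq:P1}\\
&|B(u)\cap S(u')|\le12k/A^2,\label{eq:P2}\\
&\|p(u)-p(u^i)\|_\infty\le\delta:=4t\sqrt{2\ln k/n}=O(A\log^3k/\sqrt k).\label{eq:P3}
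\end{align}

\textbf{Proof of \eqref{eq:P1}.}
Call a cell \emph{near} $\theta_i(u)$ if its distance from $\theta_i(u)$ is less than $1/(4t)$. Let $N$ be the number of such cells. The coordinates of $\theta_i(u)$ are independent and uniform, and each is within $1/(4t)$ of a cut with probability $1/t$. So $\E N=(1+1/t)^t\le e$.

Hence $\Pr[p_i(u)>0]\le e/A$, while $\Pr[i\in S(u)]=1/(4A)$. By Chernoff bounds, \eqref{eq:P1} fails at a given $u$ with probability at most $e^{-k/(32A)}+e^{-k/A}\le2e^{-k/A^2}$. The union bound over $U$ is $o(1)$.

\textbf{Proof of \eqref{eq:P2}.}
Fix $u,u'$, and let $w\in[-\frac12,\frac12]^n$ represent $u-u'$. We show that
\begin{equation}\label{eq:pair}
\Pr[i\in B(u)\cap S(u')]\le6/A^2 .
\end{equation}

\emph{Case 1: $\|w\|_2^2\le1/(128\ln A)$.}
The event requires $|\langle b_i,w\rangle|\ge\frac18$, which has probability at most $2/A$ by Hoeffding's inequality. It also requires the independent event $\theta_i(u')\in R_i$, which has probability $1/A$.

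\emph{Case 2: $\|w\|_2^2>1/(128\ln A)$.}
A given coordinate of $\theta_i(u)$ and $\theta_i(u')$ lies in different halves of $\T$ with probability $\beta=2\,\E\|\langle a,w\rangle\|_\T$, where $a$ is uniform in $\{0,1\}^n$. We have $1-\cos2\pi z\le2\pi\|z\|_\T$ and
\[
\E\cos2\pi\langle a,w\rangle\le\prod_j|\cos\pi w_j|\le e^{-\pi^2\|w\|_2^2/2}.
\]
Therefore
\[
\beta\ge\frac{1-e^{-\pi^2/(256\ln A)}}{\pi}\ge\frac1{100\ln A}.
\]
For the cell of $\theta_i(u')$ to be near $\theta_i(u)$, in every coordinate either the halves must agree or $\theta_i(u)$ must be within $1/(4t)$ of a cut. This has probability at most $(1-\beta+1/t)^t\le e/A$.

The event in \eqref{eq:pair} requires $R_i$ to contain both the cell of $\theta_i(u')$ and some cell near $\theta_i(u)$. These two cells are either equal or distinct. So the probability is at most $\frac1A\cdot\frac eA+\frac{\E N}{A^2}\le6/A^2$.

This proves \eqref{eq:pair}. The tasks are independent, so \eqref{eq:P2} fails for a given pair with probability at most $e^{-2k/A^2}$. The union bound over pairs is $o(1)$.

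\textbf{Proof of \eqref{eq:P3}.}
By Hoeffding's inequality, $|\langle a_{j\ell},b_i\rangle|\le\sqrt{8n\ln k}$ for all $i,j,\ell$, except with probability $2t/k^2$. In that case each coordinate of each $\theta_j$ moves by at most $\sqrt{2\ln k/n}$ between $u$ and $u^i$. This gives \eqref{eq:P3}.

\textbf{Conclusion.}
Fix an outcome satisfying \eqref{eq:P1}--\eqref{eq:P3}. Part (i) holds with the set $S(u)$. For $x$ as in (ii), we claim that
\[
x_i(u)\le x_i(u)\one[i\in B(u)]+x_i(u^i)\one[i\in B(u^i)]+L\delta\,\one[p_i(u)>0].
\]
This is clear if $p_i(u)=0$ or $i\in B(u)$. Otherwise $\|\sigma_i(u)\|_\T<\frac14$, and so $\|\sigma_i(u^i)\|_\T>\frac14$. Then either $i\in B(u^i)$ or $x_i(u^i)=0$. The claim now follows from $x_i(u)\le x_i(u^i)+L\delta$.

Each map $u\mapsto u^i$ is a bijection of $U$. Averaging over $u$ and summing over $i$ gives
\[
\E|x(u)|\le2\,\E\sum_{i\in B(u)}x_i(u)+6L\delta k/A .
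\]
By \eqref{eq:P2}, every point of $K$ has mass at most $12k/A^2$ on $B(u)$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $k'=\lfloor k/c\rfloor$ and $A=k'^{1/4}/(\sqrt c\ln^{3/2}k)$. We choose a base instance $(U_0,p^0,K_0)$ on $k'$ tasks. If $A$ exceeds a sufficiently large constant, we take it from Lemma~\ref{lem:hard}. Otherwise we take a single slot and a single individual with $p^0=(1,\dots,1)$. In both cases, every map $x:U_0\to K_0$ satisfying the hypotheses of (ii) with $L=c$ has a point $z$ with
\begin{equation}\label{eq:base}
|x(z)|\le O\Bigl(\frac1{1+A}\Bigr)\OPT(p^0(z)).
\end{equation}

Add an individual $\bot$ with $p^0(\bot)=0$, and let $U=(U_0\cup\{\bot\})^c$. Category $j$ consists of a copy of the base tasks. Its classifiers are $p^0(u_j)$ and its metric is $\|p^0(u_j)-p^0(u_j')\|_\infty$, so the classifiers are fair in isolation. A set is feasible if it is a feasible set of a single copy. The fewer than $c$ remaining tasks join the first category, never accept, and are feasible only as singletons.

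In a fair system, the allocation $x^j$ to category $j$ depends only on $u_j$. Let $\gamma_j$ be the least $\gamma$ such that $x^j(z)\in\gamma K_0$ for all $z$. Some individual attains all $c$ of these values at once, and feasibility for her gives $\sum_j\gamma_j\le1$.

Choose $j$ with $\gamma_j\le1/c$. Then $c\,x^j$ maps into $K_0$ and satisfies the hypotheses of (ii) with $L=c$. Take $z$ as in \eqref{eq:base} for this map. The individual with $u_j=z$ and all other coordinates $\bot$ suffers loss $\Omega(c(1+A))$, which is the stated bound.

(b) Let $A=k^{1/4}/(\sqrt L\ln^2k)$. We may assume that $A$ exceeds a large constant. In the instance of Lemma~\ref{lem:hard}, set $v_i(u)=k^{2(p_i(u)-1)}$. Then $\OPT(v(u))\ge k/(8A)$.

Given an $L$-stable rule $x$, the map $\tilde x(u)=\min\{x(v(u)),p(u)\}$ satisfies the hypotheses of (ii) with constant $2L\ln k$. Hence $\E|\tilde x(u)|=O(k/A^2)$. Tasks with $p_i<\frac12$ bid less than $1/k$, and all others have $v_ix_i\le2\tilde x_i$. So $\E[v\cdot x]\le1+2\E|\tilde x|=O(k/A^2)$, and the loss is $\Omega(A)$.
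\end{proof}

\subsection{Optimal Fair Multiple-Task Composition}

We now match these bounds, starting with bids. Lemma~\ref{lem:smooth}(c) controls the tasks on average. When few tasks can be served at once, this is enough to control each of them.

\begin{lemma}\label{lem:rank}
Let $k\ge15$. Suppose $K$ is a feasible region on at most $k$ tasks, with $|x|\le r$ for all $x\in K$. Then $K$ has a monotone $(22\sqrt r\ln k)$-stable rule with loss at most $30$.
\end{lemma}
\begin{proof}
Let $s=30r$ and $m_i=\min\{s,F/v_i\}$. The rule is
\[
y_i(v)=(m_i\mu_i)^{1/(1-\varepsilon)}=\hat x_i\cdot\min\{1,\,sv_i/F\}^{1/(1-\varepsilon)}.
\]
It is feasible because $y\le\hat x$, and monotone by Lemma~\ref{lem:smooth}(b). It differs from $\hat x$ only on tasks with $v_i<F/s$. These contribute at most $rF/s=F/30$ to $v\cdot\hat x$. So $v\cdot y\ge F/30$ by Lemma~\ref{lem:smooth}(a).

For stability, let $g_i=\sqrt{m_i\mu_i}\in[0,1]$. Use primes for the quantities at $v'$, and let $d=d(v,v')$. Without loss of generality $m_i'\le m_i$. Since $F/v_i$ changes by a factor of at most $e^{2d}$, we have $m_i'\ge e^{-2d}m_i$. By Lemma~\ref{lem:smooth}(c),
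\[
|g_i-g_i'|\le\sqrt{m_i'}\,\bigl|\sqrt{\mu_i}-\sqrt{\mu_i'}\bigr|+(1-e^{-d})g_i
\le\tfrac12d\sqrt s\ln k+d\le d\sqrt s\ln k .
\]
Finally, $y_i=g_i^{2/(1-\varepsilon)}$ is a $4$-Lipschitz function of $g_i$, and $4\sqrt{30}<22$.
\end{proof}

By Lemma~\ref{lem:fixed}, the fixed allocation $x^0$ is within a factor $A$ of the optimum on all but $k/A$ tasks. To serve those tasks, we keep only a random $1/A$ fraction of the bidders. This costs another factor $A$, but it helps twice. Only about $k/A^2$ of the relevant tasks remain, and each task is exposed to the sensitive part of the mechanism only with probability $1/A$. The stability constant is then about $\frac1A\sqrt{k/A^2}$, which equals $1$ at $A=k^{1/4}$.

\medskip
\noindent\textbf{Mechanism} \textsf{SplitThenSmooth}, with parameter $A\ge1$.
\begin{enumerate}
\item With probability $\frac12$, allocate according to $x^0$ and stop.
\item Form a set $G$ by including each task independently with probability $1/A$.
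\item Run the rule of Lemma~\ref{lem:rank} on the tasks in $G$, with the region
\[
K_G=\{x\in K:\ x=x|_G,\ |x|\le r\},\qquad r=1+2k/A^2 .
\]
\end{enumerate}

\begin{theorem}\label{thm:bids}
For every feasible region and every $L>0$ there is a monotone $L$-stable rule with loss
\[
O\bigl(1+(\log k)/L+k^{1/4}\sqrt{(\log k)/L}\bigr).
\]
In particular, there is a truthful $1$-stable auction with loss $O(k^{1/4}\sqrt{\log k})$.
\end{theorem}
\begin{proof}
If $k<15$, serve a uniformly random task. Otherwise take the expected allocation of \textsf{SplitThenSmooth} with
\[
A=\max\bigl\{1,\ 22(\ln k)/L,\ 6k^{1/4}\sqrt{(\ln k)/L}\bigr\}.
\]
It is a mixture of monotone rules, so it is monotone. Task $i$ takes part in Step 3 with probability $1/(2A)$. Hence the stability constant is at most
\[
\frac{22\sqrt r\ln k}{2A}\le11\ln k\Bigl(\frac1A+\frac{\sqrt{2k}}{A^2}\Bigr)\le L .
\]

For the loss, let $y$ be optimal and let $H=\{i:y_i>Ax_i^0\}$, so that $|H|\le k/A$. Step 1 earns at least $\frac1{2A}\sum_{i\notin H}v_iy_i$.

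If $|H\cap G|\le r$, then $y|_{H\cap G}\in K_G$. For $i\in H$, Markov's inequality applied to the other members of $H$ gives $\Pr[i\in G,\ |H\cap G|\le r]\ge1/(2A)$. So the expected optimum over $K_G$ is at least $\frac1{2A}\sum_{i\in H}v_iy_i$, and Step 3 earns at least $\frac1{60}$ of this. The loss is at most $120A$.
\end{proof}

We return to classifiers. The platform converts acceptance probabilities into bids, one scale at a time.

\begin{lemma}\label{lem:classifiers}
For every feasible region and $L\ge1$ there is a map $x:[0,1]^k\to K$ with $x(p)\le p$ and $\|x(p)-x(p')\|_\infty\le L\|p-p'\|_\infty$, whose loss is $O(\log k+k^{1/4}\log^2k/\sqrt L)$.
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2k\rceil+1$. For each $\tau\in\{2^{-1},\dots,2^{-J}\}$, the set $K_\tau=\{y\in[0,1]^k:\tau y\in K\}$ is a feasible region. By Theorem~\ref{thm:bids} it has an $(L/(4\ln k))$-stable rule $M_\tau$ with loss at most $\rho=O(1+k^{1/4}\log k/\sqrt L)$. Define
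\[
t_i=\min\{1,\max\{0,p_i/\tau-1\}\},\qquad v_i=k^{4(t_i-1)},\qquad X^\tau(p)=\tau\min\{t,M_\tau(v)\}.
\]
Also let $X^0_i(p)=\min\{p_i,1/k\}$. Each of these $J+1$ maps takes values in $K$ and is at most $p$. Each is $L$-Lipschitz in $\ell_\infty$, because $d(v,v')\le(4\ln k/\tau)\|p-p'\|_\infty$.

If $\rho>k/2$, then $X^0$ alone has loss at most $k\le2\rho$. Otherwise let $x$ be the average of the $J+1$ maps.

Let $y$ attain $\OPT(p)$, and let $I_\tau=\{i:2\tau\le p_i<4\tau\}$. A task in no $I_\tau$ has $p_i<1/k$, so $X_i^0\ge y_i$. Now fix $\tau$ with $I_\tau\neq\emptyset$. We have $v_i=1$ on $I_\tau$, and
\begin{equation}\label{eq:level}
y|_{I_\tau}/(4\tau)\in K_\tau .
\end{equation}
So the optimum $W$ of $v$ over $K_\tau$ satisfies $W\ge1$ and $W\ge\frac1{4\tau}\sum_{i\in I_\tau}y_i$.

Tasks with $t_i<\frac12$ contribute at most $1/k\le W/(2\rho)$ to $v\cdot M_\tau(v)$. Every other task has $X^\tau_i\ge\frac\tau2\,v_iM_\tau(v)_i$. Therefore
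\[
|X^\tau(p)|\ge\frac{\tau W}{4\rho}\ge\frac1{16\rho}\sum_{i\in I_\tau}y_i ,
\]
and $x$ has loss at most $16\rho(J+1)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every feasible region and every division of the tasks into $c$ categories, there is a map $x:[0,1]^k\to K$ with the following property. For any universe, any metrics and any classifiers that are fair in isolation, the system $u\mapsto x(p(u))$ satisfies multiple task fairness and has loss
\[
O\bigl(c\log k+(ck)^{1/4}\log^2k\bigr).
\]
\end{theorem}
\begin{proof}
Let category $j$ have $k_j$ tasks. Choose it with probability $q_j=\frac12(1/c+k_j/k)$. Then apply Lemma~\ref{lem:classifiers} with $L=1/q_j$ to the restriction of $K$ to that category. (If $k_j=1$, simply run the classifier.)

The allocation to a task in category $j$ is a $1$-Lipschitz function, in $\ell_\infty$, of the acceptance probabilities in that category. It is therefore fair for the category's metric.

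The optimum is at most the sum of the optima of the categories. So the loss is
\[
\max_j\ O\Bigl(\frac{\log k}{q_j}+\frac{k_j^{1/4}\log^2k}{\sqrt{q_j}}\Bigr).
\]
The theorem follows from $q_j\ge1/(2c)$ and $q_j\ge\sqrt{k_j/(ck)}$.
\end{proof}

\begin{remark}\label{rem:coins}
In the task-competitive composition of \cite{DI}, each classifier tosses its own coin and a tie-breaking function chooses among the tasks that accepted. Theorems~\ref{thm:lower}(a) and~\ref{thm:upper} also hold in this form for set systems. The tie-breaking function sees $p(u)$ and may choose any feasible subset of the accepting tasks. The benchmark is the best tie-breaking function.

The lower bound is unchanged, since the tasks in $S(u)$ accept with certainty. For the upper bound, redefine $K_\tau$ as the set of $y$ such that $\tau y$ is the marginal vector of some tie-breaking function when all coins have bias $\tau$. To implement $X^\tau$, thin the coins with $p_i>\tau$ down to bias $\tau$. Simulate the other coins, whose tasks are never served.

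To check \eqref{eq:level}, start from coins of bias $\tau$ and raise those in $I_\tau$ to bias $p_i$ by adding false acceptances. Simulate the remaining coins, run the benchmark, and keep only the true acceptances in $I_\tau$. Each task served in $I_\tau$ survives with probability $\tau/p_i\ge\frac14$.

Finally, replace $X^0$ by $X^0/e$. To implement it, thin the coins to bias $\min\{p_i,1/k\}$ and serve a task only if no other remains. This gives marginals at least $X^0/e$, which can be thinned to equality.
\end{remark}

\section{Functional Composition}\label{sec:func}

Multiple task fairness protects each outcome separately. It does not protect the event that a person sees at least one job ad, or sees both a course and the loan that would pay for it. In this section $K$ is a set system, and a rule outputs a random feasible set.

\begin{definition}[Joint Stability]
A rule is \emph{jointly $L$-stable} if its output distributions at any $v$ and $v'$ are within total variation distance $L\,d(v,v')$.
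\end{definition}

Joint $1$-stability says exactly that, given fair bids, every function of the $k$ outcomes is an individually fair classifier. For a single slot it is, up to a constant factor, the total variation fairness of \cite{CIJ}.

This requirement has a polynomial price even for $r$ identical slots, where multiple task fairness has a constant price \cite{CRS}. The proof is in the spirit of the lower bounds for private top-$r$ selection \cite{BU,SU}.

\begin{theorem}\label{thm:jointlower}
For all $k$ and $L\ge1$ there is an $r$ such that, when the feasible sets are those of size at most $r$, every jointly $L$-stable rule has loss $\Omega((k/L^2)^{1/3}/\log k)$.
\end{theorem}
\begin{proof}
Let $r=\lceil(kL)^{2/3}\rceil$ and $A=k/r$. We may assume $A\ge3$. Write $v_i=e^{\theta_i}$. Let $\pi_S(\theta)$ be the probability of the output $S$, and let $x_i=\sum_{S\ni i}\pi_S$.

These functions are Lipschitz, so they are differentiable almost everywhere. At such a point, $\sum_S|\langle\xi,\nabla\pi_S\rangle|\le2L$ for every $\xi\in\{-1,1\}^k$. Averaging over $\xi$ with Khintchine's inequality, $\E|\langle\xi,a\rangle|\ge\|a\|_2/\sqrt3$, gives $\sum_S\|\nabla\pi_S\|_2\le4L$. By Cauchy--Schwarz,
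\begin{equation}\label{eq:trace}
\sum_i|\partial_ix_i|\le\sum_S\sum_{i\in S}|\partial_i\pi_S|\le4L\sqrt r .
\end{equation}

Draw the $\theta_i$ independently with density $e^{-z}/(1-1/A)$ on $[0,\ln A]$. For Lipschitz $f\ge0$ on this interval,
\[
f(z)\le\int_0^1f+\int_0^{\max\{z,1\}}|f'|\le e\,\E f+e^{z+1}\,\E|f'| .
\]
Consequently
\[
\E[e^{\theta_i}f(\theta_i)]\le2\int_0^{\ln A}f\le2e\,\bigl(\ln A\cdot\E f+A\,\E|f'|\bigr).
\]
Apply this to $x_i$ as a function of $\theta_i$, average over the other coordinates, and sum over $i$. By \eqref{eq:trace},
\[
\E[v\cdot x]\le2e\,(r\ln A+4LA\sqrt r).
\]

On the other hand, each bid is at least $A/2$ with probability at least $r/k$. A binomial variable with integer mean $r$ is at least $r$ with probability at least $\frac12$. So $\E\,\OPT(v)\ge rA/4$. The ratio of the two expectations is $O((\ln A)/A+L/\sqrt r)$, which proves the theorem.
\end{proof}

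A matching mechanism exists for every set system. It releases a small noisy sample of the bids and bases its decision on that sample alone. Let $\varphi(z)=\cos(\pi z/2)$ on $[-1,1]$, and $\varphi=0$ elsewhere. Then $\|\varphi\|_2=1$ and $\|\varphi'\|_2=\pi/2$.

\medskip
\noindent\textbf{Mechanism} \textsf{SampleThenSelect}, with parameter $A\ge1$.
\begin{enumerate}
\item With probability $1-\frac1{2A}$, output a feasible set from a fixed distribution with marginals $x^0$, and stop.
\item Draw $s=\lceil30k/A\rceil$ independent pairs $(i,\ \ln v_i+z)$, where $i\sim\mu(v)$ and $z$ has density $\varphi^2$.
\item Let $R$ be the set of tasks drawn. For $i\in R$, let $\tilde v_i=v_ie^z$ be the noisy bid from its first draw. Output a feasible subset of $R$ with the largest total noisy bid.
\end{enumerate}

\begin{theorem}\label{thm:jointupper}
For every set system and $L\ge1$ there is a jointly $L$-stable rule with loss $O(1+(k\log^2k/L^2)^{1/3})$.
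\end{theorem}
\begin{proof}
Let $A=\max\{1,(31k\ln^2k/L^2)^{1/3}\}$. If $k<15$ or $A>k$, serve a uniformly random task. Otherwise run \textsf{SampleThenSelect}, and note that $s\le31k/A$.

\emph{Stability.}
Let $\mathsf H$ be the $L_2$ distance between the square roots of two densities. It bounds total variation distance, and $\mathsf H^2$ is subadditive over independent products. The square root of the density of one pair $(i,\zeta)$ is $\sqrt{\mu_i(v)}\,\varphi(\zeta-\ln v_i)$. By Lemma~\ref{lem:smooth}(c) and the triangle inequality, one pair has
\[
\mathsf H\le\tfrac12(\ln k+\pi)\,d(v,v')\le2\,d(v,v')\ln k .
\]
Step 3 is a function of the $s$ pairs, and it is reached with probability $1/(2A)$. So the joint stability constant is at most $\sqrt s\ln k/A\le L$.

\emph{Loss.}
Let $P=\{i:\mu_i\ge1/s\}$. By Lemma~\ref{lem:fixed}, at most $k/A$ tasks have $\hat x_i>Ax_i^0$. Since $v_i\hat x_i\le\mu_iF$, those outside $P$ contribute at most $Fk/(As)\le F/30$ to $v\cdot\hat x$. By Lemma~\ref{lem:smooth}(a),
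\[
F/30\le A\,v\cdot x^0+v\cdot\hat x|_P .
\]
The noisy bids are within a factor $e$ of the true bids, so Step 3 earns at least $e^{-2}\,v\cdot\hat x|_R$. Each task of $P$ lies in $R$ with probability at least $1-1/e$. So in expectation Step 3 earns at least $\frac1{12}v\cdot\hat x|_P$. The mechanism therefore earns at least
\[
\frac12\,v\cdot x^0+\frac1{24A}\,v\cdot\hat x|_P\ge\frac{F}{720A}.\qedhere
\]
\end{proof}

\section{Composition with Structured Constraints}\label{sec:struct}

The set system of Lemma~\ref{lem:hard} has a very long description. We now ask what multiple task fairness costs, for fair bids, when the constraints are simpler.

\subsection{Matroids}

Inverse Proportional Allocation \cite{CJ,CRS} can be written as a quadratic program. In that form it extends to every matroid with the same guarantee.

\begin{proposition}
If $K$ is the independent set polytope of a matroid, there is a monotone rule with loss at most $4/3$ and $\|x(v)-x(v')\|_\infty\le1-e^{-2d(v,v')}$. In particular, half of this rule is $1$-stable.
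\end{proposition}
\begin{proof}
Let $x(v)$ maximize $\sum_iv_i(x_i-x_i^2/2)$ over $K$. It is monotone by the argument of Lemma~\ref{lem:smooth}(b). For $y\in K$, optimality gives $\sum_iv_i(1-x_i)(y_i-x_i)\le0$. Hence
\[
v\cdot y\le v\cdot x+\sum_iv_ix_i(y_i-x_i)\le v\cdot x+\tfrac14\,v\cdot y .
\]

The objective is increasing, so $x=x(v)$ and $x'=x(v')$ lie in the base polytope. Suppose $x_i>x_i'$. By the exchange property of base polytopes \cite{Mu}, there are $j$ with $x_j<x_j'$ and $\eta>0$ such that $x-\eta(e_i-e_j)$ and $x'+\eta(e_i-e_j)$ both lie in the base polytope. With $d=d(v,v')$, optimality of $x'$ and $x$ gives
\[
v_i'(1-x_i')\le v_j'(1-x_j')\le e^dv_j(1-x_j)\le e^dv_i(1-x_i)\le e^{2d}v_i'(1-x_i).
\]
So $x_i-x_i'\le(1-e^{-2d})(1-x_i')$.
\end{proof}

\subsection{Packing Constraints}

A \emph{packing region} is a feasible region $\{x\ge0:Qx\le\one\}$, where $Q$ is a nonnegative matrix with $m$ rows. It models divisible resources, or capacities that must be respected in expectation. We first show that a short description does not make the price polylogarithmic.

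\begin{theorem}\label{thm:packlower}
For infinitely many $k$ there is a packing region with at most $k^2$ rows on which every $1$-stable rule has loss $\exp(\Omega(\log^{1/5}k))$.
\end{theorem}
\begin{proof}
We build a small region in which good allocations must compute a Hadamard transform of the bids, which a stable rule cannot do. We then amplify the gap by a tensor power.

\textbf{The base region.}
Let $t$ be large, and set
\[
n=2^t,\qquad n_0=2n(t+1),\qquad M=3\sqrt t,\qquad \eta=\frac1{3M},\qquad \sigma=\frac{\eta}{2(t+1)} .
\]
Let $H_1,\dots,H_t$ be the butterfly factors of the Walsh--Hadamard transform. Each is an orthogonal $n\times n$ matrix with two nonzero entries $\pm1/\sqrt2$ in every row and column. All entries of $H=H_t\cdots H_1$ are $\pm n^{-1/2}$.

There are $n_0$ base tasks $(s,i,\pm)$, where $0\le s\le t$ and $i\in[n]$. Write $x_{s,i,\pm}=1-b_{s,i}\pm y_{s,i}$. Let $P$ be the set of $x\ge0$ with $b\ge0$ and
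\begin{equation}\label{eq:butterfly}
|(y_s-H_sy_{s-1})_i|\le b_{s,i}+\sum_j|(H_s)_{ij}|\,b_{s-1,j}\qquad(1\le s\le t,\ i\in[n]).
\end{equation}
The condition $b_{s,i}\ge0$ reads $x_{s,i,+}+x_{s,i,-}\le2$. Each of the two signs in \eqref{eq:butterfly} reads $x'+(x''+x''')/\sqrt2\le1+\sqrt2$, for three coordinates $x',x'',x'''$ of $x$. So $P=\{x\ge0:Qx\le\one\}$ for a nonnegative $Q$ with at most $2n_0$ rows and all entries at most $\frac12$. Let $\Gamma(w)=\max_{x\in P}w\cdot x$.

\textbf{Two weight vectors.}
Let $g_0=\theta$ be a standard Gaussian vector in $\R^n$, and let $g_s=H_sg_{s-1}$. Let $\mathcal E$ be the event that $\|g_s\|_\infty\le M$ for all $s$. It fails with probability at most $n_0e^{-M^2/2}\le e^{-t}$.

Let $\psi$ denote truncation to $[-M,M]$. Define $v(\theta)$ by $v_{0,i,\pm}=1\pm\eta\psi(\theta_i)$, with all other entries equal to $1$. Let $w(\theta)$ agree with $v(\theta)$, except that $w_{t,i,\pm}=1\mp\eta\psi(g_{t,i})$. On $\mathcal E$, every $x\in P$ has
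\begin{align*}
w\cdot x&=n_0-2|b|-2\eta\bigl(\langle g_t,y_t\rangle-\langle g_0,y_0\rangle\bigr)\\
&=n_0-2|b|-2\eta\sum_{s=1}^t\langle g_s,\,y_s-H_sy_{s-1}\rangle
\ \le\ n_0-2|b|+2\eta M(1+\sqrt2)|b|\ \le\ n_0 .
\end{align*}
Off $\mathcal E$ we still have $w\cdot x\le2n_0$. Thus
\begin{equation}\label{eq:dual}
\E\,\Gamma(w(\theta))\le(1+e^{-t})\,n_0 .
\end{equation}

For $v$ one can do slightly better. Define $x^*(\theta)\in P$ by $b=0$ and $y_s=\sigma g_s\one_{\mathcal E}$. Let $\kappa=\E[\one_{\mathcal E}\|\theta\|_2^2]/n$, which lies in $[\frac12,1]$ for large $t$. For a uniformly random base task $j$, averaging first over the sign gives
\begin{equation}\label{eq:moments}
\E[v_jx_j^*]=1+2\kappa\sigma^2\ge1+\sigma^2,\qquad
\E[v_j(x_j^*)^2]=1+5\kappa\sigma^2\le1+5\sigma^2 .
\end{equation}

\textbf{The tensor power.}
Let $h=\lfloor t/(20\sigma^2)\rfloor=\Theta(t^4)$ and $\lambda=e^{5\sigma^2h}\le\min\{e^{t/4},2^h\}$. There are $k=n_0^h$ tasks $j=(j_1,\dots,j_h)$, so $\ln k=\Theta(t^5)$. Let
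\[
K=\{x\in[0,1]^k:\lambda\,Q^{\otimes h}x\le\one\}.
\]
It has at most $k+(2n_0)^h\le k^2$ rows, and it contains the unit vectors because $\lambda\le2^h$.

For independent Gaussian vectors $\theta^1,\dots,\theta^h$, put $V=\bigotimes_\ell v(\theta^\ell)$, $W=\bigotimes_\ell w(\theta^\ell)$ and $X=\bigotimes_\ell x^*(\theta^\ell)$. The bids are $V$. The point $\min\{X/\lambda,\one\}$ lies in $K$, and $\min\{z,\lambda\}\ge z-z^2/(4\lambda)$ for all $z$. So \eqref{eq:moments} gives
\begin{equation}\label{eq:opt}
\E\,\OPT(V)\ge\frac k\lambda\Bigl((1+\sigma^2)^h-\frac14\Bigr)=\frac k\lambda\,e^{\Omega(t)} .
\end{equation}

\textbf{Stable rules.}
Let $x$ be $1$-stable and fix a task $j$. Let $\Lambda$ be the set of $\ell$ for which $j_\ell$ has the form $(t,i_\ell,\pm)$. For $\ell\in\Lambda$, let $r_\ell$ be row $i_\ell$ of $H$ and let $\gamma_\ell=\langle r_\ell,\theta^\ell\rangle$. Let $\tilde V$ be the bids obtained by replacing $\theta^\ell$ with $\theta^\ell-\gamma_\ell r_\ell$ for all $\ell\in\Lambda$.

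The $\gamma_\ell$ are independent standard Gaussians, independent of $\tilde V$. Moreover $V_j=\tilde V_j$ and $W_j=V_j\prod_{\ell\in\Lambda}(1\mp\eta\psi(\gamma_\ell))$. Since $\psi$ is odd,
\[
\E[V_j\,x_j(\tilde V)]=\E[W_j\,x_j(\tilde V)].
\]
The functions $\ln(1\pm\eta\psi)$ are $1$-Lipschitz, so
\[
|x_j(V)-x_j(\tilde V)|\le d(V,\tilde V)\le n^{-1/2}\sum_{\ell\in\Lambda}|\gamma_\ell| .
\]
Also $\E[V_j|\gamma_\ell|]=\E[W_j|\gamma_\ell|]=\E|\gamma_\ell|\le1$. It follows that
\[
\E[V_jx_j(V)]\le\E[W_jx_j(V)]+2h\,2^{-t/2}.
\]

A tensor product of feasible dual solutions for $Q$ is dual feasible for $Q^{\otimes h}$. Hence $W\cdot x\le\lambda^{-1}\prod_\ell\Gamma(w(\theta^\ell))$ for all $x\in K$. Summing over $j$ and using \eqref{eq:dual},
\[
\E[V\cdot x(V)]\le\frac k\lambda\Bigl((1+e^{-t})^h+2h\lambda2^{-t/2}\Bigr)=\frac k\lambda\,(1+o(1)),
\]
because $e^{1/4}<\sqrt2$. Comparing with \eqref{eq:opt}, the loss is $e^{\Omega(t)}$.
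\end{proof}

The price is nevertheless subpolynomial. Our rule runs a multiplicative iteration, in the style of parallel algorithms for packing programs \cite{LN}, and stops before it becomes too sensitive. Progress is measured as in Cover's analysis of log-optimal portfolios \cite{Co}.

\begin{theorem}\label{thm:packupper}
Every packing region with $m$ rows has a $1$-stable rule with loss $\exp(O(\log^{2/3}(km)))$.
\end{theorem}
\begin{proof}
Let $q=1+\lceil\ln^{1/3}(km)\rceil$, $T=q^2$ and $\bar v=v/\OPT(v)$. Define
\[
\Phi(x)=\sum_a(Qx)_a^q,\qquad g_i(x)=\sum_aQ_{ai}(Qx)_a^{q-1}.
\]
Start from $x^{(0)}=\one/k\in K$ and set
\[
x_i^{(t+1)}=x_i^{(t)}\bigl(\bar v_i/g_i(x^{(t)})\bigr)^{1/(q-1)} .
\]
Let $W_t=\bar v\cdot x^{(t)}$. The rule outputs $2^{-T-1}\cdot\frac1T\sum_{t=1}^Tx^{(t)}$.

\emph{Feasibility.}
Write $x=x^{(t)}$ and $\rho_i=x_i^{(t+1)}/x_i$. By Jensen's inequality, $(Qx^{(t+1)})_a^q\le(Qx)_a^{q-1}\sum_iQ_{ai}x_i\rho_i^q$. Summing over $a$ gives
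\[
\Phi(x^{(t+1)})\le\sum_ig_i(x)\,x_i\rho_i^q=W_{t+1}.
\]
Since $\OPT(\bar v)=1$, for $t\ge1$ we get $W_t\le\|Qx^{(t)}\|_\infty\le W_t^{1/q}$. Hence $W_t\le1$ and $x^{(t)}\in K$.

\emph{Stability.}
Suppose every $\ln x_i^{(t)}$ is $\ell_t$-Lipschitz with respect to $d$. Then $\ln g_i(x^{(t)})$ is $(q-1)\ell_t$-Lipschitz, and $\ln\bar v_i$ is $2$-Lipschitz. So we may take $\ell_0=0$ and $\ell_{t+1}=2\ell_t+2$, which gives $\ell_t\le2^{t+1}$. Since $x^{(t)}\le\one$, the same bound holds without logarithms. The rule is therefore $1$-stable.

\emph{Loss.}
Let $y$ be optimal, so that $\nu_i=\bar v_iy_i$ is a probability distribution. By Jensen's inequality, $Qy\le\one$ and H\"older's inequality,
\[
\sum_i\nu_i\ln\frac{g_i(x)}{\bar v_i}\le\ln\sum_iy_ig_i(x)\le\ln\sum_a(Qx)_a^{q-1}\le\frac{\ln m}q+\frac{q-1}q\ln\Phi(x).
\]
Therefore
\[
\sum_i\nu_i\ln\frac{x_i^{(t+1)}}{x_i^{(t)}}\ge-\frac{\ln m}{q(q-1)}-\frac1q\ln\Phi(x^{(t)}).
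\]
Sum this over $t=0,\dots,T$. The left side telescopes to at most $\ln k$. We have $\Phi(x^{(0)})\le m$, and $\Phi(x^{(t)})\le W_t$ for $t\ge1$. Hence
\[
-\frac1T\sum_{t=1}^T\ln W_t\le\frac{q\ln k+\ln m}T+\frac{2\ln m}{q-1}=O\Bigl(\frac{\ln(km)}q\Bigr).
\]
The arithmetic mean of the $W_t$ is at least their geometric mean. So the loss is at most $2^{q^2+1}(km)^{O(1/q)}$, as claimed.
\end{proof}

\section{Conclusions and Future Work}

Fair components can always be assembled into a fair system at a price of about $c+(ck)^{1/4}$, and in general no system does substantially better. For fair bids under a common metric, protecting every function of the outcomes raises the exponent from $1/4$ to $1/3$.

Several questions remain. Our bounds for general constraints match only up to logarithmic factors. For packing regions the price is $\exp((\log k)^{\Theta(1)})$, and we know only that the exponent lies between $1/5$ and $2/3$. We have not shown that the rules of Theorems~\ref{thm:jointupper} and~\ref{thm:packupper} can be made truthful. Finally, the mechanisms for general constraints solve concave programs over $K$ exactly. It would be useful to know what is possible when only an approximation algorithm for $K$ is available.

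\end{document}
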